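# The Price of an Unknown Noise Law in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized least squares is minimax optimal for the functional linear model with Gaussian noise. We determine the minimax rate of the excess prediction risk when the noise has an unknown bounded density that is rough, so that its Fisher information is infinite. No symmetry or shape constraint is imposed. The rate has three regimes. It is always polynomially faster than the least squares rate. It is polynomially slower than the rate for a known density exactly when the exponent of the effective dimension is below $1/2$. One estimator, built from $O(\log^2 n)$ regularized least squares fits, attains the rate for every degree of roughness with no logarithmic loss.

**Key words:** Functional linear regression, Regularized least squares, Reproducing kernel Hilbert space, Irregular noise, Minimax rate

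**AMS classification:** 62J05, 62C20, 62G20

## 1 Introduction

The basic model for predicting a number from a random curve is

$$Y=\int_{\mathbb I}X(t)\beta_0(t)\,dt+\epsilon. \tag{1}$$

Here $\mathbb I$ is a compact interval and $X$ is a centered process in $\mathcal L^2=L^2(\mathbb I)$ with $\mathbb E\|X\|^2<\infty$. The noise $\epsilon$ is independent of $X$, with mean zero and variance at most $\sigma^2$. We observe $n$ independent copies of $(X,Y)$. With $\eta_0(X)=\langle\beta_0,X\rangle$, a prediction rule $\hat\eta$ has excess risk

$$\mathcal E(\hat\eta)-\mathcal E(\eta_0)=\mathbb E^*[\hat\eta(X^*)-\eta_0(X^*)]^2,$$

where the expectation is over a new curve $X^*$.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a continuous kernel $K$. We take it to be dense in $\mathcal L^2$ and assume $\|\beta_0\|_K\le R$. The regularized least squares estimator is

$$\arg\min_{\beta\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(Y_i-\langle\beta,X_i\rangle)^2+\lambda\|\beta\|_K^2\Big\}. \tag{2}$$

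Let $L_K$ be the integral operator of $K$, let $L_C$ be the covariance operator of $X$, and put $T=L_K^{1/2}L_CL_K^{1/2}$. Tong and Ng [17] proved that (2) has excess risk of order $n^{-1/(1+\theta)}$ if

$$\|L_K^{1/2}X\|\le\kappa\quad\text{almost surely} \tag{3}$$

and

$$D(\lambda):=\operatorname{Tr}\big((T+\lambda)^{-1}T\big)\le c\lambda^{-\theta},\qquad\lambda>0. \tag{4}$$

We allow $0\le\theta\le1$, where $\theta=0$ is finite-dimensional regression. Cai and Yuan [3] had obtained the same rate, and a matching lower bound, with (3) replaced by

$$\mathbb E\langle X,f\rangle^4\le c_2\big(\mathbb E\langle X,f\rangle^2\big)^2,\qquad f\in\mathcal L^2. \tag{5}$$

The upper bounds hold for every noise law, but the lower bound uses Gaussian noise. A rough noise density carries much more information about a shift than a Gaussian one. The statistician does not know this density, however. We ask how much of the information can still be used.

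Write $\hat p$ for the characteristic function of a density $p$. For $0<\gamma<2$, let $\mathcal N_\gamma$ be the class of densities $p\le B$ with mean zero and variance at most $\sigma^2$ such that

$$\int_{-L}^{L}\xi^2|\hat p(\xi)|^2\,d\xi\ge aL^{2-\gamma},\qquad L\ge1. \tag{6}$$

Condition (6) holds for some $a>0$ whenever $\int(p(y+t)-p(y))^2dy\asymp|t|^\gamma$ as $t\to0$. For example, the uniform and centered exponential laws have $\gamma=1$.

Our main result is that, under (4) and (5) and with $p\in\mathcal N_\gamma$ unknown, the minimax rate of the excess risk in probability is

$$
\rho_n^2\asymp
\begin{cases}
n^{-\frac{2}{\gamma+2\theta}}, & \theta\ge\frac12,\\[3pt]
n^{-\frac{3}{(1+\gamma)(1+\theta)}}, & \theta<\frac12,\ \gamma>\frac12,\\[3pt]
(n^2\log n)^{-\frac1{1+\theta}}, & \theta<\frac12,\ \gamma=\frac12,\\[3pt]
n^{-\frac{4}{1+2\gamma+2\theta}}, & \theta<\frac12,\ \gamma<\frac12.
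\end{cases} \tag{7}
$$

The estimator attaining (7) does not use $\gamma$. When $p$ is known, the worst-case rate over $\mathcal N_\gamma$ is $n^{-2/(\gamma+2\theta)}$ for all $\theta$. Not knowing the noise law therefore costs a power of $n$ exactly when $\theta<1/2$.

For instance, let $\gamma=1$ and let the eigenvalues of $T$ decay like $k^{-6}$. Least squares has rate $n^{-6/7}$, the optimal rate is $n^{-9/7}$, and knowledge of $p$ would give $n^{-3/2}$. In finite dimension the three rates are $n^{-1}$, $n^{-3/2}$ and $n^{-2}$. To our knowledge (7) is new even for a single scalar covariate.

Section 2 defines the rate and the estimator. Section 3 proves the upper and lower bounds and compares them with earlier work. Section 4 concludes.

## 2 The Regularization Model

### 2.1 Preliminaries

Put $Z=L_K^{1/2}X$ and write $\beta_0=L_K^{1/2}f_0$. Then

$$Y=\langle f_0,Z\rangle+\epsilon,\qquad\|f_0\|\le R,\qquad T=\mathbb E\,Z\otimes Z,$$

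and (5) passes from $X$ to $Z$. The rule $\langle f,Z\rangle$ has excess risk $\|f-f_0\|_T^2$, where $\|f\|_T=\|T^{1/2}f\|$. The eigenvalues of $T$ are $\tau_1\ge\tau_2\ge\cdots$, with eigenfunctions $\varphi_k$. We take $c\ge1$ and $c_2\ge3$. The letter $C$ denotes constants that depend only on the parameters of the model classes.

Define

$$w(\xi)=\min\{1,n|\xi|^{-1-\gamma}\},\qquad J(L)=(2-\gamma)\int_0^L\xi^{1-\gamma}w(\xi)\,d\xi,\qquad\omega(\rho)=\rho^2J(1/\rho). \tag{8}$$

The weight $w$ starts to decrease at $\ell_n=n^{1/(1+\gamma)}$. At this frequency, a power spectrum of size $|\xi|^{-1-\gamma}$ falls to the sampling variance $1/n$.

The function $J$ is increasing, $J(1)=1$, and $L^{\gamma-2}J(L)$ is nonincreasing and at least $w(L)$. Hence $\omega(1)=1$ and

$$s^2\omega(\rho)\le\omega(s\rho)\le s^\gamma\omega(\rho),\qquad0<s,\rho\le1. \tag{9}$$

Let $\rho_n=\rho_n(\gamma)$ be the unique solution in $(0,1]$ of

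$$n\,\omega(\rho_n)=\rho_n^{-2\theta}. \tag{10}$$

By (9),

$$n^{-1/\gamma}\le\rho_n\le n^{-1/(2+2\theta)}\le n^{-1/4}. \tag{11}$$

For $L\le\ell_n$ we have $J(L)=L^{2-\gamma}$. For $L\ge\ell_n$, the order of $J(L)$ is $\ell_n^{2-\gamma}$ if $\gamma>1/2$, is $n\log(eL/\ell_n)$ if $\gamma=1/2$, and is $nL^{1-2\gamma}$ if $\gamma<1/2$. Since $n\omega(1/\ell_n)=\ell_n$, we have $\rho_n\ge1/\ell_n$ exactly when $\theta\ge1/2$. Solving (10) in each case gives (7).

We need two more facts about $J$. For $L\ge1$, let $\nu$ be the probability measure on $[L\wedge\ell_n,L]$ with $\nu([\xi,L])=w(\xi)$ for $0\le\xi\le L$. Then

$$w(\xi)\mathbf 1_{\{|\xi|\le L\}}=\int\mathbf 1_{\{|\xi|\le\ell\}}\,d\nu(\ell),\qquad J(L)=\int\ell^{2-\gamma}\,d\nu(\ell). \tag{12}$$

Lowering $\gamma$ increases both $w$ and the last integrand. Thus $\rho_n(\gamma)$ is nondecreasing in $\gamma$.

Secondly,

$$V:=\frac1{2\pi}\int_{-L}^L\xi^2w(\xi)^2\,d\xi\le nJ(L). \tag{13}$$

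Indeed, the integral of $\xi^2w^2$ over $[0,L\wedge\ell_n]$ is at most $nJ(L)/3$. If $L>\ell_n$, the integral over $[\ell_n,L]$ equals $n\int_{\ell_n}^L\xi^{1-\gamma}w\,d\xi$. This is at most $nJ(L)$ when $\gamma\le1$, and at most $n\ell_n^{2-\gamma}\le nJ(L)$ when $\gamma>1$.

### 2.2 The Formulation

Applied to $m$ pairs $(Z_i,\tilde Y_i)$, the scheme (2) returns the *fit*

$$(T_m+\lambda)^{-1}\frac1m\sum_{i=1}^m\tilde Y_iZ_i,\qquad T_m=\frac1m\sum_{i=1}^mZ_i\otimes Z_i.$$

We compute such fits repeatedly, with modified responses.

**The correction step.** The inputs are a current estimate $f$, a cutoff $L$, a parameter $\lambda$, and two fresh samples $(Z_i,Y_i)$ and $(Z_i',Y_i')$ of size $m$. Form the residuals $e_i=Y_i-\langle f,Z_i\rangle$ and $e_i'=Y_i'-\langle f,Z_i'\rangle$, and put

$$h(y)=\frac1{2\pi}\int_{-L}^Lw(\xi)\cos(\xi y)\,d\xi,\qquad\psi(y)=-\frac1m\sum_{j=1}^mh'(y-e_j'),\qquad\hat A=\frac1m\sum_{i=1}^m\psi'(e_i).$$

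The output $f_+$ is the fit to the responses

$$\tilde Y_i=\langle f,Z_i\rangle+\psi(e_i)/\hat A. \tag{14}$$

If $\hat A=0$, set $f_+=f$.

**The estimator for a given $\gamma$.** Let $c_0=1/(200c_2^2)$. Fix $\Lambda\ge1$, which will control the confidence level. Set

$$\lambda=(c_0\rho_n/R)^2,\qquad M=\lceil(1-\gamma/4)\log_2(1/\rho_n)\rceil,\qquad r_j=2^j\Lambda\rho_n.$$

Let $g_M$ be the fit to the first quarter of the sample. For $j=M,\dots,1$, obtain $g_{j-1}$ from $g_j$ by a correction step with

$$L_j=c_0/r_j,\qquad m_j=\lfloor n/(8j^2)\rfloor,$$

skipping the step if $m_j=0$. Together these steps use fewer than $n/2$ observations. Put $\hat f_\gamma=g_0$.

**The choice of $\gamma$.** For $1\le i<2\log n$, let

$$\gamma_i=2-i/\log n,\qquad f^{(i)}=\hat f_{\gamma_i},\qquad\rho^{(i)}=\rho_n(\gamma_i).$$

Let $\rho^{(0)}=n^{-1/(2+2\theta)}$, and let $f^{(0)}$ be the fit to the first quarter with $\lambda=(c_0\rho^{(0)}/R)^2$. The sequence $\rho^{(i)}$ is nonincreasing. All candidates are computed from the first three quarters of the sample.

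Let $\|f\|_*^2$ be the average of $\langle f,Z_i\rangle^2$ over the last quarter. Following Lepski's method, set $\hat f=f^{(\hat\imath)}$, where

$$\hat\imath=\max\big\{i:\ \|f^{(i)}-f^{(l)}\|_*\le4\Lambda\rho^{(l)}\text{ for all }l\le i\big\}. \tag{15}$$

The estimator $\hat f$ uses $\theta$, $R$, $c_2$ and $\Lambda$, and no parameter of the noise.

## 3 The Analysis

For a given $\lambda$, write $W=(T+\lambda)^{-1/2}Z$. Then $\mathbb E\|W\|^2=D(\lambda)$. The covariance operator of $W$ has norm at most one, so

$$\|\mathbb E[uW]\|^2\le\mathbb Eu^2 \tag{16}$$

for every real random variable $u$. We begin with an application of the small-ball method [13].

**Theorem 3.1.** *Assume (5). With probability at least $1-6\sqrt{c_2D(\lambda)/m}$, for all real $u_1,\dots,u_m$, the fit $f$ to the responses $\langle f_0,Z_i\rangle+u_i$ satisfies*

$$\|f-f_0\|_T\le8c_2\Big(\Big\|\frac1m\sum_{i=1}^mu_iW_i\Big\|+R\sqrt\lambda\Big).$$

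**Proof:** Let

$$\Delta=\sup_{\|g\|\le1}\Big(\mathbb E|\langle g,W\rangle|-\frac1m\sum_i|\langle g,W_i\rangle|\Big).$$

Symmetrization and contraction [14] give $\mathbb E\Delta\le2\sqrt{D(\lambda)/m}$. Hence $\Delta\le(8c_2)^{-1/2}$ with the stated probability. We work on this event.

Put $S=(T+\lambda)^{-1/2}(T_m+\lambda)(T+\lambda)^{-1/2}$. For a unit vector $g$,

$$\langle g,Sg\rangle=\frac1m\sum_i\langle g,W_i\rangle^2+1-\mathbb E\langle g,W\rangle^2.$$

If $\mathbb E\langle g,W\rangle^2<1/2$, this is at least $1/2$. Otherwise Hölder's inequality and (5) give $\mathbb E|\langle g,W\rangle|\ge(2c_2)^{-1/2}$, and the empirical second moment is at least $1/(8c_2)$. Therefore $\|S^{-1}\|_{op}\le8c_2$. The result follows from

$$(T+\lambda)^{1/2}(f-f_0)=S^{-1}\Big(\frac1m\sum_iu_iW_i-\lambda(T+\lambda)^{-1/2}f_0\Big).\qquad\square$$

Take $u_i=\epsilon_i$ and apply Chebyshev's inequality. Whenever $R\sqrt\lambda\le c_0r$, the fit to the original responses satisfies

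$$\mathbb P(\|f-f_0\|_T>r)\le C\Big(\frac{\sigma^2D(\lambda)}{mr^2}+\sqrt{\frac{D(\lambda)}m}\Big). \tag{17}$$

A correction step obeys a similar bound, with $\sigma^2$ replaced by

$$\varsigma^2=\frac BA+\frac{BV}{mA^2},\qquad\text{where}\quad A=\frac1{2\pi}\int_{-L}^L\xi^2w(\xi)|\hat p(\xi)|^2\,d\xi.$$

**Theorem 3.2.** *Assume (5) and $p\le B$. Let $f$ be fixed, and suppose that $\|f-f_0\|_T\le r$, $Lr\le c_0$ and $R\sqrt\lambda\le c_0r$. With $d=1+D(\lambda)$,*

$$\mathbb P\big(\|f_+-f_0\|_T>r/2\big)\le C\Big(\frac{\varsigma^2d}{mr^2}+\sqrt{\frac dm}\Big).$$

**Proof:** Let $t=\langle f_0-f,Z\rangle$, so that $e=\epsilon+t$, $\mathbb Et=0$ and $\mathbb Et^2\le r^2$. Primes on random variables refer to the second sample. Put

$$U=\frac1{mA}\sum_i\psi(e_i)W_i,\qquad H=\frac1m\sum_it_iW_i,\qquad\mu=\mathbb E[tW].$$

By (16), $\|\mu\|\le r$. The responses (14) correspond to $u_i=\psi(e_i)/\hat A-t_i$, and so

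$$\frac1m\sum_iu_iW_i=\frac A{\hat A}(U-\mu)+\Big(\frac A{\hat A}-1\Big)\mu+(\mu-H). \tag{18}$$

*Means.* The difference $\epsilon-\epsilon'$ has characteristic function $|\hat p|^2$. Therefore

$$\Gamma(s):=-\mathbb Eh'(s+\epsilon-\epsilon')=\frac1{2\pi}\int_{-L}^L\xi\sin(\xi s)\,w(\xi)|\hat p(\xi)|^2\,d\xi.$$

For all real $s$ this gives

$$|\Gamma(s)-As|\le ALs^2/2,\qquad|\Gamma'(s)-A|\le AL^2s^2/2.$$

Now $\mathbb EU=\mathbb E[\Gamma(t-t')W]/A$, $\mu=\mathbb E[(t-t')W]$ and $\mathbb E\hat A=\mathbb E\Gamma'(t-t')$. By (16) and (5),

$$\|\mathbb EU-\mu\|\le\frac L2\big(\mathbb E(t-t')^4\big)^{1/2}\le2\sqrt{c_2}\,c_0r,\qquad|\mathbb E\hat A/A-1|\le c_0^2. \tag{19}$$

*Variances.* The vector $AU$ is a two-sample U-statistic with kernel $F=-h'(e-e')W$. Its variance is at most

$$\frac1m\mathbb E\|\mathbb E[F\mid Z,\epsilon]\|^2+\frac1m\mathbb E\|\mathbb E[F\mid e']\|^2+\frac1{m^2}\mathbb E\|F\|^2.$$

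The density $q$ of $e'$ satisfies $q\le B$ and $|\hat q|\le|\hat p|$. The conditional density of $e$ given $Z$ is also at most $B$. Plancherel's identity and $w^2\le w$ yield

$$\mathbb E\|\mathbb E[F\mid Z,\epsilon]\|^2\le B\|h'*q\|_{L^2(\mathbb R)}^2D(\lambda)\le BAD(\lambda),\qquad\mathbb E\|F\|^2\le BVD(\lambda).$$

With $G(s)=\mathbb Eh'(\epsilon+s)$, inequality (16) gives

$$\mathbb E\|\mathbb E[F\mid e']\|^2\le\mathbb EG(t-e')^2\le B\|G\|_{L^2(\mathbb R)}^2\le BA.$$

Hence $\mathbb E\|U-\mathbb EU\|^2\le\varsigma^2d/m$.

The same calculation applies to $\hat A$, with $W$ replaced by $1$ and $h'$ by $h''$. Each $L^2(\mathbb R)$ norm grows by a factor of at most $L$, so $\operatorname{Var}(\hat A/A)\le2L^2\varsigma^2/m$. Finally, (5) and the Cauchy–Schwarz inequality in each coordinate of $W$ give $\mathbb E\|H-\mu\|^2\le c_2r^2D(\lambda)/m$.

*Conclusion.* We may assume $d\le m$. Outside an event of the stated probability, Theorem 3.1 applies and, by Chebyshev's inequality,

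$$\|U-\mathbb EU\|\le c_0r,\qquad\|H-\mu\|\le c_0r,\qquad|\hat A-\mathbb E\hat A|\le c_0A.$$

By (19), $\|U-\mu\|\le3c_2c_0r$ and $|A/\hat A-1|\le4c_0\le1$. The norm of (18) is then at most $11c_2c_0r$. Theorem 3.1 gives $\|f_+-f_0\|_T\le96c_2^2c_0r\le r/2$. $\square$

The proof does not need $\psi$ to be close to its mean. When $L\gg\ell_n$, the high-frequency part of $\psi$ can consist mostly of sampling error. Only its correlation with the irregularities of $p$ is used.

We now iterate, allowing the estimator to be tuned for a smoother class than the true one.

**Theorem 3.3.** *Assume (4), (5) and $p\in\mathcal N_\gamma$. There is $n_0$, depending only on $\Lambda$ and the class parameters, such that for $n\ge n_0$ and all $\gamma'\in[\gamma,2)$,*

$$\mathbb P\big(\|\hat f_{\gamma'}-f_0\|_T>\Lambda\rho_n(\gamma')\big)\le C\Lambda^{-\gamma}n^{-\gamma(\gamma'-\gamma)/20}+Cn^{-\gamma/8}\log^2n.$$

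*The constant $C$ does not depend on $\gamma'$ or $\Lambda$.*

**Proof:** In this proof $w,J,\omega,\ell_n,\rho_n$ are formed with $\gamma'$. By (4) and (9)–(11),

$$d\le C\rho_n^{-2\theta}=Cn\omega(\rho_n),\qquad d/n\le C\rho_n^{\gamma'}\le Cn^{-\gamma/4},\qquad M\le C\log n.$$

Also $\rho_n^{\gamma'/4}\le r_M\le2\Lambda n^{-\gamma/16}$. By (17), the starting value satisfies $\|g_M-f_0\|_T\le r_M$ except with probability $Cn^{-\gamma/8}$.

For large $n$ and all $j\le M$, we have $m_j\ge n/(16j^2)$ and $L_j\wedge\ell_n\ge n^{\gamma/20}$. Put $Q=n^{\gamma(\gamma'-\gamma)/20}$. At step $j$, (6) and (12) give

$$A\ge\frac a{2\pi}\int\ell^{2-\gamma}\,d\nu(\ell)\ge\frac a{2\pi}QJ(L_j).$$

Together with (13), this shows that $\varsigma^2\le Cj^2/(QJ(L_j))$. By (9),

$$r_j^2J(L_j)=c_0^2\,\omega(r_j/c_0)\ge c_0^2(2^j\Lambda)^\gamma\omega(\rho_n).$$

Condition on the observations already used, and suppose that $\|g_j-f_0\|_T\le r_j$. Theorem 3.2 bounds the probability that $\|g_{j-1}-f_0\|_T>r_{j-1}$ by

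$$CQ^{-1}j^4(2^j\Lambda)^{-\gamma}+Cjn^{-\gamma/8}.$$

Summing over $1\le j\le M$ completes the proof. $\square$

**Theorem 3.4.** *For every $0<\gamma<2$, the estimator (15) satisfies*

$$\limsup_{n\to\infty}\ \sup\ \mathbb P\big(\|\hat f-f_0\|_T^2>C\Lambda^2\rho_n(\gamma)^2\big)\le C\Lambda^{-\gamma}.$$

*The supremum is over all processes satisfying (4) and (5), all $\|f_0\|\le R$, and all $p\in\mathcal N_\gamma$. Over all centered noise laws of variance at most $\sigma^2$, the same bound holds with $n^{-1/(1+\theta)}$ in place of $\rho_n^2$ and $2$ in place of $\gamma$.*

**Proof:** Let $i_*$ be the largest index with $\gamma_{i_*}\ge\gamma$. For $i\le i_*$,

$$n^{-\gamma(\gamma_i-\gamma)/20}\le e^{-\gamma(i_*-i)/20}.$$

These numbers have a bounded sum. By Theorem 3.3, and by (17) for $i=0$, the inequalities

$$\|f^{(i)}-f_0\|_T\le\Lambda\rho^{(i)},\qquad0\le i\le i_*,$$

all hold except with probability $C\Lambda^{-\gamma}+o(1)$.

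The last quarter of the sample is independent of the candidates. By (5) and Chebyshev's inequality, $\|\cdot\|_*$ and $\|\cdot\|_T$ agree within a factor of two on all their differences, except with probability $Cn^{-1}\log^2n$. On these events $i_*$ satisfies the condition in (15). Hence $\hat\imath\ge i_*$, and

$$\|\hat f-f_0\|_T\le2\|\hat f-f^{(i_*)}\|_*+\Lambda\rho^{(i_*)}\le9\Lambda\rho^{(i_*)}.$$

It remains to compare $\rho^{(i_*)}$ with $\rho_n(\gamma)$. We have $0\le\gamma_{i_*}-\gamma\le1/\log n$. For large $n$, the two versions of $J$ therefore differ by a bounded factor on $[1,n^{1/\gamma}]$. By (9)–(11), $\rho^{(i_*)}\le C\rho_n(\gamma)$.

For the last assertion, use the same argument with $i_*=0$. $\square$

We turn to the lower bound. We draw the noise density at random, and show that its posterior mean is much smoother than the density itself. From now on we assume $B\ge1$, $\sigma\ge\sigma_0$ and $a\le a_0(\gamma)$, where the positive constants $\sigma_0$ and $a_0(\gamma)$ come from the next proof.

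**Theorem 3.5.** *There is a random density $p$ with values in $\mathcal N_\gamma$ and the following property. Given $p$, let $\epsilon_1,\dots,\epsilon_n$ be independent with density $p$, and put $\bar p=\mathbb E[p\mid\epsilon_2,\dots,\epsilon_n]$. Then, for all $t\in\mathbb R$ and $0<\rho\le1$,*

$$\mathbb E\,\mathrm{KL}\big(\bar p(\cdot-t),\bar p\big)\le C\omega(\rho)(1+t^2/\rho^2). \tag{20}$$

*Moreover, every realization satisfies $\mathrm{KL}(p(\cdot-t),p)\le C\rho^\gamma(1+t^2/\rho^2)$.*

**Proof:** *Construction.* Let $p_0$ be the convolution of $e^{-|y|}/2$ with the density proportional to $(\sin(y/4)/y)^4$. It is positive and even, and has a finite variance $\sigma_0^2$. Also $p_0\le1/2$, $|p_0'|\le p_0$, and $\hat p_0$ is supported in $[-1,1]$. The last property implies

$$\int_{\mathbb R}p_0F=\int_0^1F\quad\text{for every bounded function }F\text{ of period one}. \tag{21}$$

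Let $\chi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets [7, Sections 4.2 and 9.3]. They are real trigonometric polynomials, orthonormal in $L^2[0,1]$, and satisfy $\sum_k|\chi_{jk}|\le C2^{j/2}$. The angular frequencies of $\chi_{jk}$ have modulus in $2^j[2\pi/3,8\pi/3]$. We use only $j\in\{0,3,6,\dots\}$, so that different levels have disjoint frequencies.

With independent uniform signs $s_{jk}$, define

$$p=p_0(1+\Phi),\qquad\Phi=\sum_{j,k}b_js_{jk}\chi_{jk},\qquad b_j=b\,2^{-j(1+\gamma)/2}.$$

The series converges uniformly. We choose $b=b(\gamma)\in(0,1]$ so that $|\Phi|\le1/2$ for all choices of signs.

The function $\hat p$ is a sum of multiples of translates of $\hat p_0$ with disjoint supports, and it equals $\hat p_0$ on $[-1,1]$. Thus $p$ is a density with mean zero and variance $\sigma_0^2$, and $p\le1$. Level $j$ occupies frequencies $2^j\le|\xi|\le10\cdot2^j$ and contributes at least $b^22^{j(2-\gamma)}\int|\hat p_0|^2$ to $\int\xi^2|\hat p|^2$. This proves (6) for $L\ge10$ with a suitable $a_0(\gamma)$. The term $\hat p_0$ covers $1\le L\le10$.

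*The posterior signs.* We have $\bar p=p_0(1+\bar\Phi)$, where $\bar\Phi$ is formed with $\bar s_{jk}=\mathbb E[s_{jk}\mid\epsilon_2,\dots,\epsilon_n]$. Fix all signs except $s_{jk}$. Let $p_\pm$ be the two resulting densities, and let $P_\pm$ be their $(n-1)$-fold products. The posterior mean of $s_{jk}$ in this two-point problem has second moment

$$\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le n\int\frac{(p_+-p_-)^2}{2p_0}=2nb_j^2.$$

We used subadditivity of the squared Hellinger distance, the bound $p_\pm\ge p_0/2$, and (21). By Jensen's inequality, withholding the other signs can only decrease this second moment. Hence

$$\mathbb E\bar s_{jk}^{\,2}\le2w(2^j). \tag{22}$$

*The divergence.* For $|t|>1$, the logarithm of $\bar p(y-t)/\bar p(y)$ is at most $|t|+\log3\le3t^2$. For $|t|\le1$,

$$|\bar p(y-t)-\bar p(y)|\le p_0(y)\big(3|t|+|\bar\Phi(y-t)-\bar\Phi(y)|\big).$$

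In this case we bound KL by the chi-squared divergence and use $\bar p\ge p_0/2$ and (21). In both cases,

$$\mathrm{KL}(\bar p(\cdot-t),\bar p)\le Ct^2+C\int_0^1\big(\bar\Phi(y-t)-\bar\Phi(y)\big)^2dy.$$

By Parseval's identity and (22), the expectation of the right side is at most

$$Ct^2+C\sum_j(1\wedge4^jt^2)\,2^{-j\gamma}w(2^j).$$

Now $t^2\le\omega(\rho)t^2/\rho^2$ and $1\wedge4^jt^2\le(1+t^2/\rho^2)(1\wedge4^j\rho^2)$. Splitting the sum at $2^j=1/\rho$ gives

$$\sum_j(1\wedge4^j\rho^2)\,2^{-j\gamma}w(2^j)\le C\rho^2J(1/\rho)+C\rho^\gamma w(1/\rho)\le C\omega(\rho).$$

This proves (20). For a realization of $p$, repeat the calculation with $s_{jk}^2=1$ in place of (22), that is, with $w\equiv1$. $\square$

**Theorem 3.6.** *Let $d=\lceil\rho_n^{-2\theta}\rceil$. Suppose that $\tau_d\ge c_1\rho_n^2$, and that the law of $(\langle Z,\varphi_k\rangle)_{k\le d}$ is invariant under sign changes of its coordinates. Then every prediction rule, even one that knows $\gamma$ and the law of $X$, satisfies*

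$$\sup_{\|f_0\|\le R,\ p\in\mathcal N_\gamma}\mathbb P\big(\mathcal E(\hat\eta)-\mathcal E(\eta_0)\ge c'\rho_n^2\big)\ge\frac14,$$

*where $c'>0$ depends only on $\gamma$, $R$ and $c_1$.*

**Proof:** Let $\rho=c_3\rho_n$, with $c_3\le\min\{1,R\sqrt{c_1}\}$ to be chosen. Draw $v$ uniformly from $\{-1,1\}^d$ and take

$$f_0=\frac\rho{\sqrt d}\sum_{k=1}^dv_k\tau_k^{-1/2}\varphi_k.$$

Then $\|f_0\|\le R$. Independently of $v$ and the curves, draw $p$ and $\epsilon_1,\dots,\epsilon_n$ as in Theorem 3.5.

Put $t_i=\langle f_0,Z_i\rangle$. By sign invariance, the conditional law of $t_i$ given $v$ does not depend on $v$. Thus $t_1,\dots,t_n$ are independent and identically distributed even without conditioning, and $\mathbb Et_i^2=\rho^2$.

Write $I$ for mutual information and use bold letters for the whole sample. The subscript $-i$ omits the $i$th entry. Since $v$ is independent of $\mathbf Z$,

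$$I(v;\mathbf Z,\mathbf Y)=I(v;\mathbf Y\mid\mathbf Z)\le I(v,\mathbf Z;\mathbf Y)=I(\mathbf t;\mathbf Y)\le\sum_{i=1}^nI(t_i;\mathbf Y,\mathbf t_{-i}),$$

where the last step is the chain rule. Knowing $(\mathbf Y,\mathbf t_{-i})$ is equivalent to knowing $(Y_i,\boldsymbol\epsilon_{-i},\mathbf t_{-i})$. By independence, the $i$th term equals $I(t_i;t_i+\epsilon_i\mid\boldsymbol\epsilon_{-i})$.

Given $\boldsymbol\epsilon_{-1}$, the density of $\epsilon_1$ is $\bar p$. Mutual information is at most the mean divergence to any reference law. By exchangeability,

$$I(v;\mathbf Z,\mathbf Y)\le n\,\mathbb E\,\mathrm{KL}\big(\bar p(\cdot-t_1),\bar p\big). \tag{23}$$

By (20), (9) and (10), this is at most $Cn\omega(\rho)\le Cc_3^\gamma d$. Choose $c_3$ so that it is at most $d/32$.

We may assume that $\hat\eta$ is square integrable. Let $\hat v_k$ be the sign of $\mathbb E^*[\hat\eta(X^*)\langle Z^*,\varphi_k\rangle]$, and let $\zeta$ be the fraction of indices with $\hat v_k\ne v_k$. Bessel's inequality gives

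$$\mathcal E(\hat\eta)-\mathcal E(\eta_0)\ge\rho^2\zeta.$$

Put $I_k=I(v_k;\mathbf Z,\mathbf Y)$. The $v_k$ are independent, so $\sum_kI_k\le d/32$. Pinsker's inequality gives $\mathbb P(\hat v_k\ne v_k)\ge\frac12-\sqrt{I_k/2}$. Hence $\mathbb E\zeta\ge3/8$. Since $\zeta\le1$, it follows that $\mathbb P(\zeta\ge1/6)\ge1/4$. The theorem holds with $c'=c_3^2/6$. $\square$

Theorem 3.6 applies to every fixed Gaussian process with $\tau_k\asymp k^{-1/\theta}$. For any $\theta\in[0,1]$, it also applies to

$$Z=\sqrt{c_1}\,\rho_n\sum_{k\le d}\xi_k\varphi_k,$$

where the $\xi_k$ are independent uniform signs and the $\varphi_k$ are eigenfunctions of $L_K$. For small $c_1$, the process $X=L_K^{-1/2}Z$ satisfies (3), (4) and (5). Theorems 3.4 and 3.6 together therefore establish (7).

The same proofs give the benchmark for a known density.

**Theorem 3.7.** *If the estimator may depend on $p$, the minimax rate in probability under (4) and (5), in the worst case over $p\in\mathcal N_\gamma$, is $n^{-2/(\gamma+2\theta)}$.*

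**Proof:** Replace $w$ by $1$. Then $\omega(\rho)=\rho^\gamma$ and $\rho_n=n^{-1/(\gamma+2\theta)}$, and (9)–(11) still hold.

For the upper bound, use $\psi=-h'*p$ in the correction step. In the proof of Theorem 3.2 we now have $t'=0$, and only the first of the three variance terms remains. That theorem therefore holds with $\varsigma^2=B/A\le C/J(L)$. The proof of Theorem 3.3 with $\gamma'=\gamma$ applies, and (13) is not needed.

For the lower bound, fix one realization of $p$ from Theorem 3.5. Repeat the proof of Theorem 3.6 with $\bar p=p$, using the last assertion of Theorem 3.5. $\square$

We close this section with some remarks.

*Comparison with least squares.* With a deterministic $\lambda$, the estimator (2) is linear in the responses. Its expected risk thus depends on the noise only through the variance. When $\tau_k\asymp k^{-1/\theta}$, the Gaussian lower bound of [3] shows that its worst-case expected excess risk is at least of order $n^{-1/(1+\theta)}$ for every $p\in\mathcal N_\gamma$. Each rate in (7) is smaller by a power of $n$. This is consistent with the optimality results in [3, 15, 17], whose noise classes contain the Gaussian law.

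*The range of $\theta$.* For one fixed process,

$$\sum_k\sqrt{\tau_k}\le(\operatorname{Tr}L_K\cdot\operatorname{Tr}L_C)^{1/2}<\infty.$$

Hence $\tau_k\asymp k^{-1/\theta}$ forces $\theta<1/2$. The polynomial price is therefore paid for every fixed Gaussian predictor with such a spectrum. The first line of (7) describes the supremum over a class of processes.

*The two design conditions.* Tong and Ng [17] showed that (3) can replace (5) for least squares. It cannot do so in Theorem 3.4. Let $0<\theta<1$, $u=n^{-2/(2+\gamma\theta)}$ and $d=\lceil u^{-\theta}\rceil$. Let $Z$ take each value $\pm\kappa\varphi_k$, $k\le d$, with probability $c_1u/(2\kappa^2)$, and equal zero otherwise. For small $c_1$, conditions (3) and (4) hold.

Use $\rho^2=c_1R^2u$ in the proof of Theorem 3.6. Then $|t_1|=\kappa R/\sqrt d$ with probability $c_1du/\kappa^2$, and $t_1=0$ otherwise. For large $n$, (20) bounds (23) by $Cc_1ndu\,d^{-\gamma/2}\le Cc_1d$. Taking $c_1$ small gives a lower bound of order $u$, which exceeds (7) by a power of $n$.

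*Earlier work on the noise law.* When the Fisher information is finite, Stone [16] and Bickel [1] showed that an unknown density costs nothing to first order in symmetric location and linear regression. Known singular densities are treated by Ibragimov and Has'minskii [10], and regression with uniform noise by Yi and Neykov [18]. For an unknown symmetric law in the location model, Gupta, Lee and Price [9] obtained bounds in terms of smoothed Fisher information, and Kao, Xu and Zhang [11] adapted to the behaviour at the edge of the support.

The closest work is that of Compton and Valiant [5]. They showed that the two-point testing rate for location is nearly attainable without knowing the law for mixtures of symmetric log-concave laws, but not for all symmetric unimodal laws. Compton and Schramm [4] extended the positive result to linear regression. It was thus known that adaptation can fail. Formula (7) gives the exact rate when it fails, over classes with no shape constraint, and shows how the loss depends on the effective dimension.

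*Earlier uses of the ingredients.* The step (14) is a Newton-type step for the criterion $\sum_{i,j}h(e_i-e_j')$ of minimum error entropy learning [8]. Weighting frequencies by their signal-to-noise ratio is classical in time delay estimation [12], and related filters occur in the second-order theory of shift estimation [6]. The transition at $\gamma=1/2$ corresponds to $L^2$ smoothness $1/4$, the threshold found by Bickel and Ritov [2] for quadratic functionals of a density.

## 4 Concluding Remarks

With rough noise of unknown law, the minimax prediction rate is determined by the single equation $n\omega(\rho)=\rho^{-2\theta}$. The modulus $\omega$ discounts each frequency of the noise density according to how well $n$ observations reveal it. It arises in the upper bound as the efficiency of a correction step, and in the lower bound as the modulus of a posterior mean density.

Our results concern bounded densities, measure roughness in $L^2$, and give rates in probability. They are worst-case statements over $\mathcal N_\gamma$, and particular shapes such as the uniform law may allow faster rates. We have not determined the price for unbounded densities or for classes defined by the Hellinger modulus. Another open question is whether the lower bound holds for each individual design without sign symmetry.
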